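# How Far Can Regularization Bring Down the Variance? Sharp Limits and a Depth Threshold for Linear Networks with a Random First Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang et al. (2020) found that the variance of a network rises and then falls with width. They conjectured that regularization drives the fall once the width passes the data dimension. We determine how far this account extends beyond the ridge penalty in their own model: a linear network with a frozen Gaussian first layer, noiseless isotropic Gaussian data, and far more samples than dimensions. Let $\gamma$ be the ratio of width to dimension, and let the dimension tend to infinity first.

For every convex penalty invariant under permutations and sign changes, however it is tuned, the variance is at most $(4/27+o(1))/\log\gamma$ as $\gamma\to\infty$. The lasso attains this bound asymptotically, while ridge minimizes the variance at a given bias. No vanishing bound, uniform in the tuning, holds for weight decay on $L\ge3$ trained diagonal layers. There we show that global minimizers obey the large-width law
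$$\mathbf{Bias}^2=\mathbf{Risk}^{\,2-2/L}.$$
Consequently, with fixed weight decay, the risk of a very wide network is almost all bias for $L\le2$ and almost all variance for $L\ge3$. For $L\ge3$, a variance peak of constant height can lie arbitrarily far beyond the data dimension. Parallel branches of different depths give arbitrarily many peaks.

## 1 Introduction

The classical account of generalization expects larger models to have more variance (Geman et al., 1992). Measurements on modern networks disagree (Neal et al., 2018). Yang et al. (2020) summarized the evidence in two rules: as the width grows, the bias decreases and the variance is *unimodal*. They also derived these curves for a linear network with a random first layer and a ridge-regularized second layer. For small ridge, the peak occurs at about half the input dimension.

Their paper leaves the role of the regularizer open. It conjectures that regularization lowers the variance beyond the data dimension, and remarks that other penalties, such as $\ell_1$, behave similarly. It also asks what happens in deeper networks, where its experiments show less bias and more variance.

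Later bias-variance analyses of random features allow label noise, finite sample ratios, general covariances and nonlinear activations, but keep a quadratic penalty (Adlam & Pennington, 2020; d'Ascoli et al., 2020; Lin & Dobriban, 2021; Simon et al., 2023; Atanasov et al., 2024). Bosch et al. (2022) obtain learning curves for general convex penalties. Extra ascents and peaks are known to arise from designed features, label noise or heterogeneous data (Chen et al., 2021; Xue et al., 2022; Moisescu-Pareja & Dohmatob, 2026).

We keep the data, first layer and asymptotic regime of Yang et al., and change only the regularizer. Our main example applies ordinary weight decay to a chain of $L$ trained scalar weights placed after each hidden unit. Their model is the case $L=1$.

Our main finding is a threshold between $L=2$ and $L=3$. The table gives the behavior of global minimizers at fixed weight decay $\lambda$, as the width-to-dimension ratio $\gamma$ tends to infinity. The constant $\kappa_L$ is given in (4).

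| Trained layers | Squared bias | Variance | Variance / Risk |
|---|---|---|---|
| $L=1$ (Yang et al.) | $\lambda^2/\gamma^2$ | $\lambda^2/\gamma^3$ | $1/\gamma$ |
| $L=2$ | $\lambda^2/(8\log\gamma)$ | $\lambda^2/(8\log^2\gamma)$ | $1/\log\gamma$ |
| $L\ge3$ | $(\kappa_L/(2\log\gamma))^{2-2/L}$ | $\kappa_L/(2\log\gamma)$ | $1$ |

At a given bias, the penalties in the first two rows are the extremes among *all* symmetric convex penalties (Theorem 1). The third row is nonconvex and lies outside that range (Theorem 2).

**Further Implications.** For symmetric convex penalties, large $\gamma$ forces small variance regardless of tuning. This is a precise form of the conjecture, and its logarithmic rate cannot be improved. With three trained layers, the variance can instead climb to nearly $27/256$ at arbitrarily large $\gamma$ (Corollary 2). With branches of several depths, unimodality itself fails (Corollary 3). These examples need no label noise, anisotropy or interpolation threshold.

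**Theoretical Tools.** For convex penalties we use the convex Gaussian min-max theorem (Thrampoulidis et al., 2015). The idea of bounding all symmetric convex penalties through their proximal maps appears in Celentano & Montanari (2022), for estimation error. A related logarithmic rate for minimum $\ell_1$-norm interpolation of label noise is due to Wang et al. (2022).

For $L\ge3$ we need the cheapest approximation of a vector by Gaussian vectors under an $\ell_q$ cost with $q<1$. Saab & Yılmaz (2010) bound the cost of exact representation from above, up to constant factors, in a somewhat wider regime. Reading off the bias requires matching bounds with the exact constant and the exact dependence on the residual, which we prove. Our upper bound adds shrinkage to the greedy encoder for sparse regression codes (Kontoyiannis et al., 2010; Venkataramanan et al., 2014). Our lower bound combines a potential function with entropy constraints on all prefixes of a solution, in the spirit of Derrida (1985).

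## 2 Preliminaries

### 2.1 Model Assumptions

Inputs are $x\sim\mathcal N(0,I_d/d)$ and labels are $y=x^\top\theta$, with $\theta\sim\mathcal N(0,I_d)$. The columns of $X\in\mathbb R^{d\times n}$ are independent training inputs, and $\boldsymbol y=X^\top\theta$. The first layer $W\in\mathbb R^{p\times d}$ has independent $\mathcal N(0,1/d)$ entries. The network outputs $(Wx)^\top\hat\beta$, where
$$\hat\beta\in\arg\min_{\beta\in\mathbb R^p}\ \|(WX)^\top\beta-\boldsymbol y\|_2^2+\frac nd\,\Omega(\beta).\tag{1}$$

A *penalty* is a deterministic, continuous, coercive function $\Omega\ge0$ with $\Omega(0)=0$. It may depend on $d$ and $p$. It is *symmetric* if it is invariant under permutations and sign changes of the coordinates. Ties in (1) are broken by any measurable function of $(WX,\boldsymbol y)$. Yang et al. take $\Omega(\beta)=\lambda\|\beta\|_2^2$.

**Assumption 1.** As $d\to\infty$, we have $p/d\to\gamma\in(0,\infty)$ and $n/d\to\infty$.

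### 2.2 Bias Variance Decomposition

For vectors of any length, put $\langle v,v'\rangle_d=v^\top v'/d$ and $\|v\|_d^2=\langle v,v\rangle_d$. Let $r=\theta-W^\top\hat\beta$. The random-design risk, squared bias and variance are
$$R_d=\mathbb E\|r\|_d^2,\qquad B_d=\mathbb E\big\|\mathbb E[r\mid\theta]\big\|_d^2,\qquad V_d=R_d-B_d.$$

We write $(R,B,V)$ for any limit point under Assumption 1. **Every result below holds for all limit points, and limits in $\gamma$ are taken after $d\to\infty$.** For large $\gamma$, put
$$\Gamma=2\log\gamma,\qquad\varepsilon=\frac{\log\Gamma}{\Gamma}.$$

If shrinking $\beta$ toward zero never increases $\Omega$, then Proposition 1 gives
$$R^2\le B\le R,\qquad\text{and hence}\qquad V\le\tfrac14.\tag{2}$$

### 2.3 Weight Decay and Depth

A diagonal branch of depth $L$ has effective weight $v_{L,1}\odot\cdots\odot v_{L,L}$, where $v_{L,i}\in\mathbb R^p$ and $\odot$ is the entrywise product. We give it weight decay $\frac{\lambda_L}{L}\sum_i\|v_{L,i}\|_2^2$, with $\lambda_L>0$. By the AM-GM inequality, the induced penalty is $\lambda_L\sum_j|\beta_j|^{2/L}$. This reduction is standard (Hoff, 2017; Gunasekar et al., 2018). Depth one gives ridge and depth two gives the lasso.

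We also allow a sum of branches, one for each depth in a finite set $\mathcal L\subset\{3,4,\dots\}$. The induced penalty is
$$\Omega(\beta)=\sum_jP(|\beta_j|),\qquad P(b)=\min_{L\in\mathcal L}\lambda_Lb^{2/L}.\tag{3}$$
Indeed, $P$ is increasing and concave with $P(0)=0$. It is therefore subadditive, so splitting a coefficient between branches saves nothing.

## 3 Bias and Variance under Convex Penalties

We first ask how much the choice of a convex penalty can change the variance at a given width and bias. If $R=0$, then $V=0$ and there is nothing to bound.

**Theorem 1.** *Under Assumption 1, let the penalties be convex. Suppose $R>0$, and put $a=1-\sqrt B$.*

*(a) We have $V/R\ge a^2/\gamma$, with equality for ridge.*

*(b) There are absolute constants $C,\gamma_0$ such that, for symmetric penalties and $\gamma\ge\gamma_0$,*
$$\frac VR\le(1+C\varepsilon)\frac a{\log\gamma},\qquad V\le(1+C\varepsilon)\frac4{27\log\gamma}.$$

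*(c) Let $\Omega=\lambda\|\beta\|_1$, where $\lambda>0$ may depend on $\gamma$ and $\limsup_{\gamma\to\infty}\lambda^2/(8\log\gamma)<1$. Then $R>0$ holds automatically, and as $\gamma\to\infty$,*
$$R\sim\frac{\lambda^2}{8\log\gamma},\qquad\frac VR\sim\frac a{\log\gamma}.$$
*In particular, $\lambda^2/(8\log\gamma)=4/9$ gives $V\sim4/(27\log\gamma)$.*

See Appendix A.2 for the proof. By part (a), no convex penalty improves on the variance computed by Yang et al. at the same bias. By parts (b) and (c), the ratio $\gamma$ beyond which every symmetric convex penalty has variance at most $v$ is $\exp((4/27+o(1))/v)$, as $v\to0$.

## 4 What Does Depth Do to the Bias and Variance?

### 4.1 A Power Law between Bias and Risk

For $L\ge3$, define
$$\kappa_L=\left[\lambda_L\,\frac{L-1}{L}\Big(\frac{L-1}{L-2}\Big)^{1-2/L}\right]^{L/(L-1)}.\tag{4}$$

**Theorem 2.** *For each nonempty finite set $\mathcal L\subset\{3,4,\dots\}$ there are constants $C,\gamma_0$, depending only on $\mathcal L$, with the following property. Under Assumption 1, use the penalty (3). Suppose $\gamma\ge\gamma_0$ and $\min_L\kappa_L\ge1/\Gamma$, and set*
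$$R_*=\min\Big\{1,\ \min_{L\in\mathcal L}\frac{\kappa_L}\Gamma\Big\},\qquad B_*=\min\Big\{1,\ \min_{L\in\mathcal L}\Big(\frac{\kappa_L}\Gamma\Big)^{2-2/L}\Big\}.$$
*Then*
$$\big|\sqrt R-\sqrt{R_*}\big|+\big|\sqrt B-\sqrt{B_*}\big|\le C\varepsilon^{1/2}B_*^{1/4}.$$

See Appendix A.3 for the proof. For a single depth, $B_*=R_*^{2-2/L}$. The exponent is $1$ for the lasso and tends to $2$ as $L\to\infty$. Depth therefore moves the network from one end of the range (2) to the other.

At equal risk in $(0,1)$ and large width, the deeper network has less bias and more variance. This is the direction reported by Yang et al., although their experiments compare equal widths.

**Corollary 1 (Dominance of Variance).** *Fix one depth $L\ge3$ and its weight decay. As $\gamma\to\infty$,*
$$B\sim(\kappa_L/\Gamma)^{2-2/L},\qquad V\sim R\sim\kappa_L/\Gamma.$$

*Proof.* The error in Theorem 2, divided by $\sqrt{B_*}$, is $O\big((\Gamma^{-1/L}\log\Gamma)^{1/2}\big)=o(1)$. Also $B_*=o(R_*)$. ∎

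This proves the last row of the table. The middle row follows from Theorem 1(c). The first follows from Theorem 1(a) and the bias formula of Yang et al., which gives $\sqrt B\sim\lambda/\gamma$.

### 4.2 Location and Number of Peaks

With fixed weight decay the variance eventually vanishes, because the risk does. Its peak, however, can be delayed indefinitely without losing height.

**Corollary 2 (A Peak Far beyond the Data Dimension).** *Fix one depth $L\ge3$ and $x>0$. Let $\lambda_L\to\infty$, and evaluate the network at $\gamma=\exp(x\kappa_L/2)$. Then*
$$V\to\begin{cases}0,&x\le1,\\ x^{-1}-x^{-(2-2/L)},&x>1.\end{cases}$$
*The maximum of this curve is at $x=(2-2/L)^{L/(L-2)}$ and equals*
$$\frac{L-2}{2L-2}\Big(\frac L{2L-2}\Big)^{L/(L-2)}.$$

*Proof.* Apply Theorem 2 with $\Gamma=x\kappa_L$, and differentiate the limit. ∎

The height is $27/256$ for $L=3$ and $4/27$ for $L=4$. As $L\to\infty$ it tends to the ceiling $1/4$ in (2).

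**Corollary 3 (Arbitrarily Many Peaks).** *Let $k\ge1$ and $\mathcal L=\{3,\dots,k+2\}$. There are weight decays $\lambda_L$, independent of width, and ratios $1<\gamma^{(0)}<\dots<\gamma^{(2k)}$ with the following property. For all large $d$, the variance at each odd-indexed ratio exceeds the variance at both neighbors, while the bias and risk decrease along the whole list.*

*Proof.* Put $\zeta_L=2-2/L$. We build a continuous function $\bar B$ on $[1,\infty)$ with $\bar B(1)=1$, starting with log-log slope $-\zeta_3$. Switch from slope $-\zeta_L$ to $-\zeta_{L+1}$ when $1/(x\bar B(x))$ reaches $(\zeta_L+\zeta_{L+1})/2$, and keep the last slope forever. Every $\zeta_L$ exceeds $1$, so $1/(x\bar B)$ increases from $1$ to infinity and every switch occurs.

The function $\log\bar B$ is concave in $\log x$. Hence $\bar B(x)=\min_L(\bar\kappa_L/x)^{\zeta_L}$ for some $\bar\kappa_L\ge\bar\kappa_3=1$. On the piece with slope $-\zeta_L$, the function $\bar V=1/x-\bar B$ satisfies
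$$x\bar V'(x)=\bar B(x)\Big(\zeta_L-\frac1{x\bar B(x)}\Big).$$
This changes from positive to negative on each piece, so $\bar V$ has exactly $k$ peaks.

Choose $2k+1$ points that exhibit these peaks. Apply Theorem 2 at each point $x$ with $\kappa_L=T\bar\kappa_L$ and $\Gamma=Tx$. Then $R_*=1/x$ and $B_*=\bar B(x)$, and a sufficiently large fixed $T$ preserves all the strict inequalities. ∎

## 5 Conclusion and Discussion

In the model of Yang et al., width alone forces the variance down under every symmetric convex penalty. Ridge is the best case and the lasso is asymptotically the worst. Weight decay on three diagonal layers already breaks this guarantee, and mixing depths breaks unimodality.

The results concern global minimizers of linear networks with abundant noiseless data. Our error bounds decay only logarithmically in $\gamma$, so the examples mark limits on what can be proved and do not predict practical widths. The diagonal structure also matters: dense trained linear layers induce the penalty $\|\beta\|_2^{2/L}$, whose nonzero minimizers are ridge solutions. Whether a similar power law holds for nonlinear features, or for the solutions found by gradient descent, remains open.

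## A Proofs of the Theorems in §3 and §4

Here "with high probability" and $o_P(1)$ refer to $d\to\infty$ at fixed $\gamma$.

### A.1 Reduction to an Optimal Value

Let $u=\theta/\|\theta\|_d$. Define
$$J(\beta;t,c)=c\|tu-W^\top\beta\|_d^2+\frac{\Omega(\beta)}d,\qquad F(t,c)=\min_\beta J(\beta;t,c),$$
$$\hat\rho=\|u-W^\top\hat\beta\|_d,\qquad\alpha=\langle u,u-W^\top\hat\beta\rangle_d.$$
The matrix $W$ is rotation invariant and independent of $u$, so we may regard $u$ as fixed when studying $J$ and $F$.

**Proposition 1 (Bias and Risk from the Optimal Value).** *Under Assumption 1:*

*(i) $J(\hat\beta;1,1)=F(1,1)+o_P(1)$.*

*(ii) For fixed $|h|\le1/2$,*
$$F(1+h,1)\le F(1,1)+2h\alpha+h^2+o_P(1),$$
$$F(1,1+h)\le F(1,1)+h\hat\rho^2+o_P(1).$$

*(iii) For large $d$, the variables $\hat\rho^2$ and $\alpha^2$ are uniformly integrable. Moreover,*
$$R_d=\mathbb E\hat\rho^2+o(1),\qquad B_d=\mathbb E\big[(\mathbb E[\alpha\mid\theta])^2\big]+o(1).$$

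*(iv) If $\Omega(c\beta)\le\Omega(\beta)$ for all $c\in[0,1]$, then (2) holds.*

*Proof.* Put $S=(d/n)XX^\top$. Then $\|S-I\|_{\rm op}=o_P(1)$, and the objective in (1), divided by $n$, is $\langle r,Sr\rangle_d+\Omega/d$. Comparison with $\beta=0$ gives
$$\|r\|_d^2\le\|S\|_{\rm op}\|S^{-1}\|_{\rm op}\|\theta\|_d^2.$$
For a standard Gaussian $d\times n$ matrix $G$ with $2\le d\le n$, and for $x\ge1$,
$$\mathbb P\big(\|G\|_{\rm op}>\sqrt n+\sqrt d+x\big)\le e^{-x^2/2},\qquad\mathbb P\Big(\|G^\dagger\|_{\rm op}>\frac{xe\sqrt n}{n-d+1}\Big)\le x^{-(n-d+1)}$$
(see Halko et al., 2011, §10 and Appendix A). Thus $\|r\|_d$, $\hat\rho$ and $|\alpha|\le\hat\rho$ have bounded fourth moments for large $d$.

The empirical objective and $J(\cdot;1,1)$ differ by $o_P(1)$, uniformly on sets where $\|W^\top\beta\|_d$ is bounded. The minimizers of both have $\|W^\top\beta\|_d=O_P(1)$. This proves (i). Evaluating the perturbed objectives at $\hat\beta$ proves (ii).

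Let $O$ be orthogonal with $O\theta=\theta$. The map $(W,X)\mapsto(WO^\top,OX)$ preserves the law of $(W,X)$ and the value of $\hat\beta$, and it sends $r$ to $Or$. Hence $\mathbb E[r\mid\theta]$ is a multiple of $u$. Since $\|\theta-u\|_d\to0$ in $L^2$, (iii) follows.

For (iv), shrinking $\hat\beta$ cannot lower the loss, so $\langle r,SW^\top\hat\beta\rangle_d\ge0$. This gives $\hat\rho^2\le\alpha+o_P(1)$. By (iii), $R\le\sqrt B$. The inequality $B\le R$ is Jensen's. ∎

### A.2 Convex Penalties

We use the following theorem of Thrampoulidis et al. (2015). Let $G,g,g'$ have independent standard Gaussian entries. Let $\Psi(\beta,v)$ be continuous and convex-concave on a product of compact convex sets, and put
$$\Phi=\min_\beta\max_v\ v^\top G\beta+\Psi,\qquad\phi=\min_\beta\max_v\ \|\beta\|_2\,v^\top g'+\|v\|_2\,g^\top\beta+\Psi.$$
Then $\mathbb P(|\Phi-m|>x)\le2\,\mathbb P(|\phi-m|\ge x)$ for all real $m$ and $x>0$.

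Take $g\sim\mathcal N(0,I_p)$ independent of everything else, and define
$$f(t,c)=\min_\beta\ c\Big(\sqrt{t^2+\|\beta\|_d^2}-\langle g,\beta\rangle_d\Big)_+^2+\frac{\Omega(\beta)}d.$$

**Proposition 2 (Gaussian Comparison).** *For convex penalties and fixed $t,c>0$, we have $F(t,c)-f(t,c)=o_P(1)$.*

*Proof.* Let $f_{\vartheta,K}$ be the value obtained by multiplying the square root by $\vartheta\in[1/2,2]$ and requiring $\|\beta\|_d\le K$.

Suppose $\|\beta\|_d>K$, and put $\beta'=K\beta/\|\beta\|_d$. Then $\Omega(\beta')\le\Omega(\beta)$, and
$$\vartheta\sqrt{t^2+K^2}-\langle g,\beta'\rangle_d\le\frac{t^2}K+\frac K{\|\beta\|_d}\big(\vartheta\|\beta\|_d-\langle g,\beta\rangle_d\big).$$
The positive part therefore increases by at most $t^2/K$. It follows that
$$0\le\sqrt{f_{\vartheta,K}}-\sqrt{f_{\vartheta,\infty}}\le\sqrt c\,t^2/K.$$
The function $\sqrt{f_{\vartheta,K}}$ is bounded. It is $\sqrt{c(t^2+K^2)}$-Lipschitz in $\vartheta$ and $K\sqrt{c/d}$-Lipschitz in $g$. Gaussian concentration, followed by $K\to\infty$, gives $f-\mathbb Ef=o_P(1)$. The same bounds show that $f_{\vartheta,\infty}\to f$ as $\vartheta\to1$, uniformly in $g$, $d$ and $\Omega$.

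Now write $c\|x\|_d^2=\max_v\{2\langle v,x\rangle_d-\|v\|_d^2/c\}$. The auxiliary value for $F$ has the law of
$$\phi=\min_\beta\ c\Big(\big\|tu+\|\beta\|_d\,g'\big\|_d-\langle g,\beta\rangle_d\Big)_+^2+\frac{\Omega(\beta)}d.$$
Both minima lie in the compact convex set $\{\Omega\le ct^2d\}$. We may therefore apply the comparison theorem with $v$ in a ball and let its radius tend to infinity.

Uniformly in $b\ge0$, we have $\|tu+bg'\|_d=(1+o_P(1))\sqrt{t^2+b^2}$. Hence $\phi-\mathbb Ef=o_P(1)$, and the comparison theorem gives $F-\mathbb Ef=o_P(1)$. ∎

Let $b$ be a minimizer for $f(1,1)$, and set
$$\tau=\sqrt{1+\|b\|_d^2},\qquad\sigma=(\tau-\langle g,b\rangle_d)_+\in[0,1],\qquad\eta=b/\tau.$$
The optimality condition is
$$2\sigma(g-\eta)\in\partial\Omega(b).\tag{5}$$

**Proposition 3 (Asymptotic Bias and Variance).** *For convex penalties, along a subsequence defining $(R,B,V)$, we have $(\sigma/\tau,\sigma)\to(\sqrt B,\sqrt R)$ in probability. If $R>0$, then in probability*
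$$\langle g,\eta\rangle_d\to a,\qquad\|\eta\|_d^2\to V/R.\tag{6}$$

*Proof.* We have $cx_+^2\ge2\sigma x-\sigma^2/c$ for all real $x$. By Cauchy-Schwarz, $\sqrt{t^2+\|\beta\|_d^2}\ge t/\tau+\langle\eta,\beta\rangle_d$. Combining these with the subgradient inequality from (5) gives
$$f(t,c)\ge f(1,1)+2(t-1)\sigma/\tau+(1-1/c)\sigma^2.$$
Propositions 1(ii) and 2 now yield
$$2h(\sigma/\tau-\alpha)\le h^2+o_P(1),\qquad\frac h{1+h}\sigma^2\le h\hat\rho^2+o_P(1).$$
Taking small $h$ of both signs shows that $(\alpha,\hat\rho)-(\sigma/\tau,\sigma)=o_P(1)$.

These two pairs are independent. Any joint limit in law thus consists of two independent, almost surely equal vectors, which must be constant. Proposition 1(iii) identifies the constant as $(\sqrt B,\sqrt R)$.

When $\sigma>0$, we have $\langle g,\eta\rangle_d=1-\sigma/\tau$ and $\|\eta\|_d^2=1-\tau^{-2}$. This gives (6). ∎

**Proof of Theorem 1.** (a) Apply Cauchy-Schwarz to (6), using $\|g\|_d^2\to\gamma$. For ridge, (5) makes $\eta$ a multiple of $g$, so equality holds.

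(b) Put $\xi=g-\eta$. When $\sigma>0$, symmetry and (5) give $\xi^\top(\Pi\eta-\eta)\le0$ for every signed permutation $\Pi$. Sign changes and signed transpositions show that
$$\xi_j\eta_j\ge0,\qquad(|\xi_i|-|\xi_j|)(|\eta_i|-|\eta_j|)\ge0.$$
Thus $\eta_j=\operatorname{sign}(g_j)\psi_d(|g_j|)$ for a nondecreasing 1-Lipschitz function $\psi_d$ with $\psi_d(0)=0$.

Let $Z=|\mathcal N(0,1)|$. Choose realizations of $g$ along which (6) holds and the empirical law of the $|g_j|$ converges to that of $Z$, together with its second moment. By Arzelà-Ascoli, there is a function $\psi$ of the same type with
$$D:=\mathbb E[Z\psi(Z)]=\mathbb E\psi'(Z)=a/\gamma,\qquad V/R=\gamma\,\mathbb E\psi(Z)^2.$$

For $x>0$, write $\psi=\psi_0+\psi_1$, where $\psi_0(z)=\psi(\min\{z,x\})$. Since $\psi_1$ vanishes on $[0,x]$, integration by parts gives
$$x\,\mathbb E\psi_1^2\le\mathbb E[Z\psi_1^2]=2\,\mathbb E[\psi_1\psi_1']\le2\,\mathbb E\psi_1\le2D/x.$$
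Also $\psi_0(Z)=\int_0^x\psi'(z)\mathbf 1_{\{Z>z\}}\,dz$ and $\mathbb P(Z>z)\le e^{-z^2/2}$. Minkowski's inequality gives
$$(\mathbb E\psi_0^2)^{1/2}\le\int_0^x\psi'(z)e^{-z^2/4}\,dz\le\sqrt{\pi/2}\,e^{x^2/4}D.$$
Taking $x^2=2\log\gamma-6\log\log\gamma$, we obtain
$$\sqrt{V/R}\le\sqrt{2a}/x+\sqrt{\pi/2}\,a(\log\gamma)^{-3/2}.$$
This proves the first bound. The second follows from $V=(1-a)^2\frac{V/R}{1-V/R}$ and $a(1-a)^2\le4/27$.

(c) If $\sigma=0$, then (5) forces $b=0$, which gives $\sigma=1$. Hence $\sigma>0$, and $\eta$ is the soft threshold of $g$ at level $\lambda/(2\sigma)$. If $R=0$, this level diverges. Then $\sigma\ge1-\langle g,\eta\rangle_d\to1$, a contradiction.

With $z=\lambda/(2\sqrt R)$, equation (6) therefore becomes
$$a=\gamma\,\mathbb P(Z>z),\qquad V/R=\gamma\,\mathbb E(Z-z)_+^2.$$
Let $\gamma\to\infty$. Since $a\le1$, we have $z^2\ge(1-o(1))\Gamma$, so $R\le(1+o(1))\lambda^2/(4\Gamma)$. Thus $a\ge1-\sqrt R$ stays bounded away from zero, which forces $z^2\sim\Gamma$. This gives the asymptotics of $R$. Those of $V/R$ follow from $\mathbb E(Z-z)_+^2\sim2\,\mathbb P(Z>z)/z^2$. Finally, $R\to4/9$ implies $B\to4/9$ and $a\to1/3$. ∎

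### A.3 Three or More Layers

Constants $c,C>0$ now depend only on $\mathcal L$, and $\gamma$ is sufficiently large. Put $q=2/\max\mathcal L$ and $\nu_L=(L-2)/(L-1)$. Define
$$H(\rho)=\min_{L\in\mathcal L}\Big(\frac{\kappa_L}{\Gamma\rho^2}\Big)^{1-1/L},\qquad U(\rho)=\int_0^\rho2xH(x)\,dx,\qquad s=H(1).$$
We will show that reducing the residual norm from $t$ to $\rho$ costs approximately $U(t)-U(\rho)$.

The function $\nu^{1-2/L}(2-\nu)$ is maximized at $\nu_L$. With (4), this gives
$$\min_{0<b<2z}\frac{\lambda_Lb^{2/L}}{2bz-b^2}=\Big(\frac{\kappa_L}{z^2}\Big)^{1-1/L},\qquad\text{attained at }b=\nu_Lz.\tag{7}$$
Consequently,
$$H(\rho)\big(2b\rho\sqrt\Gamma-b^2\big)\le P(b)\qquad(b\ge0,\ \rho>0).\tag{8}$$

We also need four elementary facts.

- **(U1)** Both $H(x)$ and $xH(x)$ decrease. Hence $U$ is concave as a function of $\rho^2$, and also as a function of $\rho$.
- **(U2)** Using the depth that attains $H(1)$ gives $U(2)\le Cs$, and $U(x)\le Csx^q$ for $x\le1$. By concavity, $U(\rho+x)-U(\rho)\le Csx^q$ for $x\in[0,1]$.
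- **(U3)** The function $\log H$ is 2-Lipschitz in $\log\rho$. Hence $U'$ is bounded by $Cs$ and is $Cs$-Lipschitz on $[1/4,2]$. Also $U'(1)=2s$.
- **(U4)** Every $\lambda_L$ is at least $cs\Gamma^{1-1/L}$. Hence $P(b)\ge cs\sqrt\Gamma\,\omega(b)$, where $\omega(b)=\min\{b^{2/3},b^q\}$.

**Proposition 4 (Cost of Every Fit).** *Fix $t\in[1/2,2]$. With high probability, simultaneously for all $\beta\in\mathbb R^p$,*
$$\Omega(\beta)/d\ge U(t)-U\big(\|tu-W^\top\beta\|_d\big)-C\varepsilon s.$$

*Proof.* We may assume $\Omega(\beta)/d\le U(2)$, since otherwise the claim is immediate. By (U2) and (U4), this implies $\sum_j\omega(|\beta_j|)\le d$.

We repeatedly use the tail bound
$$\mathbb P(Y\ge kx)\le e^{-k(x-1-\log x)/2}\qquad(x>1).\tag{9}$$
It holds for $Y\sim\chi_k^2$. It also holds when $Y$ is the squared Euclidean norm of the projection of $u$ onto a uniformly random $k$-dimensional subspace (Dasgupta & Gupta, 2003).

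*Step 1: rounding.* Let $\delta=\Gamma^{-3-3/q}$. Round each coordinate toward zero to a multiple of $\delta$. This does not increase $\Omega$.

The error $\Delta$ satisfies $|\Delta_j|\le\delta$ and $|\Delta_j|\le\delta^{1/3}\omega(|\beta_j|)$. So $\delta^{-1/3}\Delta$ has $\ell_\infty$ norm at most $1$ and $\ell_1$ norm at most $d$. It is therefore a convex combination of vectors with exactly $d$ nonzero entries, each equal to $\pm1$.

There are at most $(2ep/d)^d$ such vectors, and $W^\top$ maps each to an $\mathcal N(0,I_d)$ vector. By (9) with $x=4\Gamma$ and a union bound, with high probability every rounding error satisfies
$$\|W^\top\Delta\|_d\le2\sqrt\Gamma\,\delta^{1/3}\le\Gamma^{-1/q}.$$
By (U2), rounding changes the potential of the residual by at most $Cs/\Gamma$. It suffices to treat
$$\mathcal G=\Big\{\beta\in(\delta\mathbb Z)^p:\ \sum_j\omega(|\beta_j|)\le d\Big\}.$$

*Step 2: a bound for all prefixes.* Given $\beta\in\mathcal G$, list its nonzero magnitudes as $b_1\ge\dots\ge b_m$, breaking ties by index. Let $w_j$ be the corresponding row of $W$, multiplied by the sign of its coefficient. Define
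$$r_0=tu,\qquad r_j=r_{j-1}-b_jw_j,\qquad\rho_j=\|r_j\|_d,\qquad z_j=\frac{w_j^\top r_{j-1}}{\rho_{j-1}}.$$
For each fixed $\beta$, the $z_j$ are independent standard Gaussians.

Let $k_0=\lceil d/\Gamma^2\rceil$. For $k\ge k_0$, a vector in $\mathcal G$ has $\sum_j\omega(|\beta_j|)/\Gamma^2\le k$. The number of such vectors with $k$ nonzero entries is thus at most
$$\binom pk\Big(e\sum_{i\in\mathbb Z}e^{-\omega(\delta|i|)/\Gamma^2}\Big)^k\le e^{k(\Gamma/2+C\log\Gamma)}.$$
Here we used $\binom pk\le(ep\Gamma^2/d)^k$ and bounded the sum by $C\delta^{-1}\Gamma^{2/q}$.

Apply (9) with $x=\Gamma+C'\log\Gamma$, for a large constant $C'$. The union bound for size $k$ is at most $e^{-k}$. Every prefix of a vector in $\mathcal G$ is again in $\mathcal G$ and has the same initial $z_j$. Hence, with high probability,
$$\sum_{j\le k}z_j^2\le(1+C\varepsilon)k\Gamma\qquad\text{for all }\beta\in\mathcal G\text{ and }k_0\le k\le m.\tag{10}$$

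*Step 3: the largest coefficients.* Apply the projection form of (9), with $x=4\Gamma$, to all spans of $k_0$ rows. With high probability, $\rho_j^2\ge t^2(1-5/\Gamma)$ for every $\beta\in\mathcal G$ and every $j\le\min\{k_0,m\}$. For these $j$, (U3) gives
$$U(\rho_j)\ge U(t)-Cs/\Gamma.\tag{11}$$
This settles the case $m\le k_0$.

*Step 4: the remaining coefficients.* Let $k_1>k_0$ be the first index with $\rho_j\le\Gamma^{-1/q}$, or $m$ if there is none. By (U2),
$$U(\rho_{k_1})\le U(\rho_m)+Cs/\Gamma.\tag{12}$$
For $j>k_0$ we have $\omega(b_j)\le\Gamma^2$, so $b_j$ is bounded independently of $d$. All rows of $W$ have Euclidean norm $1+o_P(1)$, uniformly. Thus $\rho_{j-1}/\rho_j=1+o_P(1)$, uniformly over $\beta\in\mathcal G$ and $k_0<j\le k_1$.

For these indices, put
$$x_j=\frac{z_j^2\rho_{j-1}^2}{\Gamma\rho_j^2\|w_j\|_2^4}=(1+o_P(1))\frac{z_j^2}\Gamma.$$
Concavity in $\rho^2$, followed by (8) at $b=b_j/\sqrt{x_j}$, gives
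$$\begin{aligned}d\,[U(\rho_{j-1})-U(\rho_j)]&\le H(\rho_j)\big(2b_j\rho_{j-1}z_j-b_j^2\|w_j\|_2^2\big)\\&\le\|w_j\|_2^2\,H(\rho_j)\big(2b_j\rho_j\sqrt{\Gamma x_j}-b_j^2\big)\\&\le\|w_j\|_2^2\,x_jP(b_j/\sqrt{x_j}).\end{aligned}$$
The last expression is read as zero when $x_j=0$.

Let $L(b)$ be the largest depth attaining $P(b)$, and set $Q(b)=(1-1/L(b))P(b)$. Larger $b$ favors smaller exponents, so $L(b)$ and $Q(b)$ are nondecreasing. By concavity of powers,
$$xP(b/\sqrt x)\le P(b)\,x^{1-1/L(b)}\le\big(P(b)-Q(b)\big)+Q(b)x.$$
Both terms on the right are nonnegative.

By (10), the $k$-th partial sum of $z_j^2\mathbf 1_{\{j>k_0\}}$ is at most $(1+C\varepsilon)k\Gamma$, for every $k\le m$. Since $Q(b_j)$ is nonincreasing in $j$, summation by parts gives
$$\sum_{k_0<j\le m}Q(b_j)\frac{z_j^2}\Gamma\le(1+C\varepsilon)\sum_{j\le m}Q(b_j).$$
Summing the one-step bounds, we obtain with high probability
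$$U(\rho_{k_0})-U(\rho_{k_1})\le(1+C\varepsilon)\,\Omega(\beta)/d.$$
Combine this with (11), (12) and $\Omega(\beta)/d\le Cs$. ∎

**Proposition 5 (A Matching Greedy Fit).** *Fix $\rho\in[1/\Gamma,1]$. There is a vector $\beta$, depending on $W$ and $u$, such that $\|u-W^\top\beta\|_d=\rho+o_P(1)$ and, with high probability,*
$$\Omega(\beta)/d\le U(1)-U(\rho)+C\varepsilon s.$$

*Proof.* Form $d$ disjoint groups of $\lfloor\gamma/2\rfloor$ rows. Let $\mu$ be the expected maximum of $\lfloor\gamma/2\rfloor$ independent standard Gaussians. The standard estimate is $\mu^2=(1+O(\varepsilon))\Gamma$.

Start from $r_0=u$, and write $\rho_j=\|r_j\|_d$. At step $j$, select the row $w_j$ of group $j$ that maximizes $z_j=w_j^\top r_{j-1}/\rho_{j-1}$. Give it the coefficient $b_j=\nu\mu\rho_{j-1}$, and put $r_j=r_{j-1}-b_jw_j$.

Each group is independent of the past, so the $z_j$ are i.i.d. with mean $\mu$ and finite variance. Moreover,
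$$\frac{\rho_j^2}{\rho_{j-1}^2}=1-\frac{2\nu\mu z_j-\nu^2\mu^2\|w_j\|_2^2}d.$$
Take logarithms and apply the law of large numbers. Starting from level $\rho'+o_P(1)$, the residual norm after $\lfloor xd\rfloor$ steps with fixed $\nu$ converges in probability, uniformly in $x$, to
$$\varrho(x)=\rho'\exp\big(-\nu(2-\nu)\mu^2x/2\big).$$

Partition $[\rho,1]$ into finitely many intervals on each of which a single depth $L$ attains $H$. Traverse them from the top. On an interval $[\rho'',\rho']$, use $\nu=\nu_L$ and run until the deterministic time $x_1$ at which $\varrho(x_1)=\rho''$. The total number of steps is at most $C\varepsilon d<d$, so there are enough groups.

The penalty incurred on this interval, divided by $d$, is at most $o_P(1)$ plus
$$\int_0^{x_1}\lambda_L\big(\nu_L\mu\varrho(x)\big)^{2/L}dx=\Big(\frac{\sqrt\Gamma}\mu\Big)^{2-2/L}\big(U(\rho')-U(\rho'')\big).$$
The equality uses (7) with $z=\mu\varrho$, together with $-(\varrho^2)'=\nu_L(2-\nu_L)\mu^2\varrho^2$. Sum over the intervals and use $U(1)\le Cs$. ∎

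**Proof of Theorem 2.** Let $\rho_*^2=\min_L\kappa_L/\Gamma$. Then $H(\rho_*)=1$ and $\rho_*\ge1/\Gamma$.

Suppose first that $\rho_*\le1$. Then $\rho_*=\sqrt{R_*}$ and $s=\sqrt{B_*}\le1$. Put $A(\rho)=\rho^2-U(\rho)$. Since $A'(\rho_*)=0$ and $U$ is concave,
$$A(\rho)\ge A(\rho_*)+(\rho-\rho_*)^2.$$
For each fixed $t\in[1/2,2]$, Proposition 4 therefore gives, with high probability and for all $\beta$,
$$J(\beta;t,1)\ge U(t)+A(\rho_*)+\big(\|tu-W^\top\beta\|_d-\rho_*\big)^2-C\varepsilon s.\tag{13}$$
Proposition 5 gives, with high probability,
$$F(1,1)\le U(1)+A(\rho_*)+C\varepsilon s.\tag{14}$$

Taking $t=1$ and using Proposition 1(i), we obtain $|\hat\rho-\rho_*|\le C\sqrt{\varepsilon s}$ with high probability.

Taking $t=1+h$ and using Proposition 1(ii) and (U3), we obtain with high probability
$$2h\alpha+h^2\ge U(1+h)-U(1)-C\varepsilon s\ge2hs-Csh^2-C\varepsilon s.$$
The choices $h=\pm\sqrt{\varepsilon s}$ yield $|\alpha-s|\le C\sqrt{\varepsilon s}$.

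By uniform integrability, both bounds also hold in $L^2$, up to $o(1)$. Conditional expectation is a contraction in $L^2$, so Proposition 1(iii) gives
$$|\sqrt R-\rho_*|+|\sqrt B-s|\le C\sqrt{\varepsilon s}.$$
This is the claimed estimate.

If $\rho_*>1$, then $H(1)>1$ and $R_*=B_*=1$. Dividing all $\lambda_L$ by $H(1)$ gives a smaller penalty for which $\rho_*=s=1$. Define $U$ and $A$ from this smaller penalty. Inequality (13) still holds for the original objective, which is larger. Inequality (14) holds because $\beta=0$ has value $1=U(1)+A(1)$. The same argument then applies. ∎
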